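# Private Non-Euclidean Generalized Linear Models: When Is Public Data Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the geometries in which generalized linear models (GLMs) can be learned privately at a dimension-independent rate without public data. The learner returns a linear predictor of any norm and competes with the unit ball. This is known to be possible in Euclidean space. Ullah, Menart, Bassily, Guzmán and Arora obtained dimension-independent rates in all uniformly convex geometries using unlabeled public data, and left open whether that data is needed.

For pure and concentrated differential privacy, we settle the question for every separable Banach space. Public data can be dispensed with if and only if the feature space is isomorphic to a subspace of $L_q$ for some $1<q\le 2$.

For approximate differential privacy, we settle it for $\ell_p$ norms and for unitarily invariant matrix norms. For every $1<p<\infty$, we learn $\ell_p$-GLMs efficiently at the rate $\tilde O((n\epsilon)^{-1/\max\{2,p\}})$. Up to logarithmic factors, no amount of unlabeled public data improves this rate. In contrast, a unitarily invariant norm admits a dimension-independent rate only if it is equivalent to the Frobenius norm. For Schatten-$p$ predictors on $d\times d$ matrices, the private sample complexity at constant accuracy and privacy is $\tilde\Theta(d^{(2-p)/4})$ for $1<p<2$ and $\tilde\Theta(d^{1/2-1/p})$ for $2<p<\infty$.

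## 1 Introduction

The main cost of differential privacy (DP) in convex learning is a dependence on the dimension. This cost is unavoidable, even for GLMs, when the output must lie in a prescribed Euclidean ball [BST14].

There are two known ways to remove it. The first is the *unconstrained setting*, where the learner may return a linear predictor of large norm. Euclidean GLMs can then be learned at the rate $\tilde O(1/\sqrt{n\epsilon})$ in every dimension [JT14, SSTT21, ABGMU22]. The second is *unlabeled public data*. With it, Ullah et al. [UMBGA24] obtain the rate $\tilde O((n\epsilon)^{-1/(r+1)})$ whenever the predictors carry an $r$-uniformly convex regularizer. This includes the $\ell_p$ and Schatten-$p$ balls, with $r=\max\{2,p\}$.

The first approach relies on Euclidean geometry. Isotropic Gaussian noise hides any small change in the predictor, and it barely affects any single prediction. The second approach works far more generally, but it needs a resource that may not exist. Ullah et al. point out that no counterpart of their non-Euclidean result is known without public data, even in the unconstrained setting. It has thus been unclear whether public data is essential in these geometries. We show that the answer depends on the geometry, and we identify the relevant geometric properties.

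### 1.1 Our Contributions

**A characterization for pure and concentrated privacy.** Under either notion, a Banach space of features admits a dimension-independent rate without public data if and only if it is isomorphic to a subspace of $L_q$ for some $1<q\le2$ (Theorem 1). With unlabeled public data, nontrivial type suffices. Our theorem therefore identifies exactly the spaces in which public data makes learning possible. Under concentrated privacy there are no intermediate rates: either learning is impossible, or the private and non-private rates have the same exponent (Corollary 4).

**Optimal rates for $\ell_p$-GLMs.** Under $(\epsilon,\delta)$-DP, we give polynomial-time algorithms with excess risk $\tilde O((n\epsilon)^{-1/r})$ for every $1<p<\infty$ (Theorem 5). For convex losses in the unconstrained setting, this removes the public data from the result of [UMBGA24] and improves its exponent from $1/(r+1)$ to the optimal $1/r$. For $p<2$, the characterization shows that $\delta>0$ is necessary.

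**Limits for matrix GLMs.** For each unitarily invariant norm we define an explicit parameter $N$, which is bounded exactly when the norm is equivalent to the Frobenius norm. We prove that $(\epsilon,\delta)$-DP learning needs $\Omega(N)$ samples (Theorem 6). When the predictor norm is uniformly convex, $\tilde O(N)$ samples suffice (Theorem 7). For Schatten-$p$ predictors with $p>2$, it follows that the number of public samples used in [UMBGA24] is nearly optimal, however many private samples are available (Corollary 9).

| Predictor norm | Pure or concentrated DP | Approximate DP |
|---|---|---|
| $\ell_p$, $2\le p<\infty$ | dimension-independent | rate $\tilde\Theta((n\epsilon)^{-1/p})$ |
| $\ell_p$, $1<p<2$ | needs public data | rate $\tilde\Theta((n\epsilon)^{-1/2})$ |
| Schatten-$p$, $2<p<\infty$ | needs public data | $\tilde\Theta(d^{1/2-1/p})$ samples |
| Schatten-$p$, $1<p<2$ | needs public data | $\tilde\Theta(d^{(2-p)/4})$ samples |

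The impossibility results concern learners that output linear predictors. We do not characterize approximate DP for arbitrary Banach spaces. Our matrix bounds are tight in the dimension, but not in the accuracy.

### 1.2 Related Work

The closest works are [UMBGA24] and [ABGMU22]. The latter learns Euclidean GLMs by random projection, and our first algorithm follows that plan. It also proves a non-Euclidean lower bound, and the lower bound in Theorem 5 is a simple variant of it. Constrained non-Euclidean optimization, where the rates depend on the dimension, is studied in [AFKT21, BGN21]. For $p=1$, [BGM21] combine smoothing with private Frank–Wolfe [TTZ15] to obtain a logarithmic dependence on the dimension. Our second algorithm builds on theirs.

Lower bounds with labeled public data appear in [UMBGA24, LLHR24]. They concern mean estimation and constrained outputs. Private learning with arbitrary predictors is studied for real-valued classes in [Gol21] and for partial classes in [Sep26].

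Several of our tools come from elsewhere. Stable sketches are due to Indyk [Ind06], and the use of max-stability follows Andoni [And17]. Theorem 1 is analogous to the equivalence between sketching and embedding of norms [AKR18], although the proofs differ. We also use sparse selection [GKM20], individual privacy accounting [FZ21], and subsample-and-aggregate [NRS07].

Our matrix lower bound combines max-information [RRST16] with strong data processing, in the spirit of the memorization bounds of [FKL25]. The contrast between vectors and matrices parallels the lack of local unconditional structure in Schatten classes [GL74].

## 2 Preliminaries

All spaces are real, and $p,q$ always satisfy $1/p+1/q=1$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

**Privacy.** Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in F]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in F]+\delta$ for all neighbors $S,S'$ and events $F$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

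The algorithm is $\rho$-zCDP (concentrated DP) if, for all neighbors and all $a>1$, the order-$a$ Rényi divergence between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho a$ [BS16]. An algorithm that also receives $n_{\rm pub}$ public samples is PA-DP if it is DP for every fixed public dataset. The number of private samples is $n\ge1$.

**Unconstrained GLMs.** Let $(E,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$. Samples $(x,y)$ are drawn i.i.d. from a distribution with $\|x\|\le1$. For convex $1$-Lipschitz functions $\phi_y:\mathbb R\to\mathbb R$, let $L(w)=\mathbb E\,\phi_y(\langle w,x\rangle)$, and let $\hat L$ be its empirical version. The learner may output any $\hat w\in E^*$. Its *excess risk* is the worst case, over distributions, of
$$\mathbb E\,L(\hat w)-L(w^*),\qquad w^*\in\arg\min_{\|w\|_*\le1}L(w).$$
Other radii and Lipschitz constants follow by rescaling. By the *hinge loss* we mean $\phi_y(t)=(y-t)_+$ with $y\in[-1,1]$.

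A Banach space $X$ is *learnable* under a privacy constraint if the following holds. For every $\alpha>0$ there is an $n$ such that, for every finite-dimensional $E\subseteq X$ and every loss, some algorithm satisfying the constraint has excess risk at most $\alpha$ with $n$ private samples and no public samples.

**Type and uniform convexity.** The space $X$ has type $q\in[1,2]$ if $\mathbb E\|\sum_i\sigma_ix_i\|\le C(\sum_i\|x_i\|^q)^{1/q}$ for all finite sequences, where the $\sigma_i$ are independent uniform signs. Let $q_X$ be the supremum of such $q$. For $q<\infty$, the space $L_q$ has type $\min\{q,2\}$.

A function $\Delta$ is $r$-uniformly convex if $\Delta(w')\ge\Delta(w)+\langle\nabla\Delta(w),w'-w\rangle+\frac1r\|w'-w\|_*^r$. If such a function takes values in $[0,\Delta_0]$ on the dual unit ball, then $\mathbb E\|\frac1m\sum_{i\le m}\sigma_ix_i\|=O(m^{-1/r})$ whenever all $\|x_i\|\le1$ (see [UMBGA24]).

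## 3 Learnability under Pure and Concentrated Privacy

We begin with the characterization.

**Theorem 1.** *Let $X$ be a separable Banach space, and fix $\epsilon,\rho>0$. The following are equivalent.*

1. *$X$ is learnable under $\epsilon$-DP.*
2. *$X$ is learnable under $\rho$-zCDP.*
3. *$X$ is isomorphic to a subspace of $L_q[0,1]$ for some $1<q\le2$.*

With unlabeled public data, the fat-shattering theorem of [UMBGA24] gives a pure PA-DP learner whenever $q_X>1$. Public data is therefore necessary precisely for the spaces of nontrivial type that fail condition 3. The proofs for this section are in Appendix B.

### 3.1 From a Learner to an Embedding

**Theorem 2.** *Suppose a $\rho$-zCDP algorithm with $n$ samples has excess risk at most $1/8$ on $E$ for the hinge loss. Then $E$ embeds linearly into $\ell_1$ with distortion at most $20e^{2\rho n^2}$.*

For example, when $q>2$, embedding $\ell_q^d$ into $\ell_1$ requires distortion $\Omega(d^{1/2-1/q})$, because $\ell_1$ has cotype 2. Hence $\ell_p$-GLMs with $p<2$ need $\Omega(\sqrt{\log(d)/\rho})$ samples as $d\to\infty$.

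**Proof Idea.** If $E$ does not embed, duality gives two distributions $\mu,\nu$ on the unit sphere such that every functional is much smaller on $\mu$ than on $\nu$. We ask the learner for a predictor that is large at one point drawn from $\mu$ and bounded on $\nu$. By group privacy, a single predictor succeeds for a fixed fraction of these points, which contradicts the choice of $\mu$ and $\nu$.

### 3.2 From an Embedding to a Learner

Suppose $E$ embeds into $L_q$ with distortion $K$, where $1<q\le2$. The function $\exp(-\|\cdot\|_{L_q}^q)$ is positive definite. Hence there is a random $\xi\in E^*$ such that every $\langle\xi,x\rangle$ is symmetric $q$-stable and
$$\|x\|\le\mathbb E|\langle\xi,x\rangle|\le K\|x\|.\tag{1}$$
For $E=\ell_q^d$, the vector $\xi$ simply has i.i.d. stable coordinates. Standard tail bounds for stable laws give a constant $C_1=C_1(q,K)$ such that, for $\|x\|\le1$ and $\tau\ge1$,
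$$\mathbb E\min\{|\langle\xi,x\rangle|,\tau\}^2\le C_1\tau^{2-q},\qquad \mathbb E(|\langle\xi,x\rangle|-\tau)_+\le C_1\tau^{1-q}.\tag{2}$$

> **Algorithm 1: Learning from a stable sketch of size $k$**
>
> 1. Draw independent copies $\xi_1,\dots,\xi_k$ of $\xi$. Set $\tau=k^{1/q}$ and $\Lambda=2C_1+\log k$.
> 2. Define $z(x)\in\mathbb R^k$ by clipping each $\langle\xi_t,x\rangle$ to $[-\tau,\tau]$ and dividing by $k$. If $\|z(x)\|_2>\sqrt\Lambda\,\tau/k$, reset $z(x)$ to $0$.
> 3. Privately minimize $\frac1n\sum_i\phi_{y_i}(\langle\theta,z(x_i)\rangle)$ over $\theta\in[-1,1]^k$, using Fact 2 of Appendix A. Call the result $\hat\theta$.
> 4. Return $\hat w=\frac1k\sum_t\hat\theta_t\xi_t$.

**Theorem 3.** *With a $\rho$-zCDP minimizer and $k=\lceil n\sqrt\rho\rceil$, Algorithm 1 is $\rho$-zCDP and has excess risk*
$$O\Big(n^{-1/p}+\sqrt{\log(2k)}\,(n\sqrt\rho)^{-1/p}\Big)$$
*when $n\sqrt\rho\ge1$. With an $\epsilon$-DP minimizer and $k=\lceil(n\epsilon)^{2/3}\rceil$, it is $\epsilon$-DP and has excess risk $\tilde O(n^{-1/p}+(n\epsilon)^{-2/(3p)})$ when $n\epsilon\ge1$. The constants depend only on $q$ and $K$.*

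Together, the two theorems turn any dimension-independent learner into one with the optimal exponent.

**Corollary 4.** *Let $X$ be separable and infinite-dimensional, and fix $\rho>0$. If $X$ is learnable under $\rho$-zCDP, then its optimal excess risk is $n^{-(1-1/q_X)+o(1)}$, both with and without privacy.*

## 4 Optimal Rates for $\ell_p$-GLMs

In this section $E=\ell_q^d$, so the learner competes with the unit ball of $\ell_p^d$.

**Theorem 5.** *Let $1<p<\infty$, $r=\max\{2,p\}$, $1/n\le\epsilon\le1$ and $0<\delta\le\epsilon/2$. For every $d$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm, using no public data, with excess risk*
$$O\left(\frac{\log^2(n/\delta)}{(n\epsilon)^{1/r}}\right).$$
*The constant depends only on $p$. Conversely, if $d\ge8n\epsilon$, then every $(\epsilon,\delta)$-DP algorithm has excess risk $\Omega((n\epsilon)^{-1/r})$ for the absolute loss, even if it knows the distribution of the features.*

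Running time is measured in real arithmetic, with one-dimensional convex minimization counted as one operation.

For $p\ge2$, the upper bound follows from Theorem 3. For $p<2$, Theorem 2 rules out every zCDP algorithm, so a different method is needed.

Let $q>2$, and let $\xi\in\mathbb R^d$ have coordinates $\xi_j=Y_j^{-1/q}$, where the $Y_j$ are independent standard exponential variables. Write $\odot$ for the coordinatewise product. Then $\mathbb P[\|\xi\odot v\|_\infty\le s]=\exp(-\|v\|_q^q/s^q)$. With $C_2=\Gamma(1-2/q)$, this gives
$$\mathbb E\|\xi\odot v\|_\infty=\Gamma(1-1/q)\|v\|_q\ge\|v\|_q,\qquad \mathbb E\|\xi\odot v\|_\infty^2=C_2\|v\|_q^2.\tag{3}$$

Set
$$T=\lceil n\epsilon\rceil,\qquad \Lambda=2C_2+\log T,\qquad \lambda=\frac{n\epsilon}{12\sqrt{\Lambda T\log(2/\delta)}},\qquad Z=\frac{32n^{q+3}}{\delta}.$$
Let $\psi_y(t)=\min_s\{\phi_y(s)+\frac{\sqrt T}{2}(s-t)^2\}$. This function is convex, $1$-Lipschitz and $\sqrt T$-smooth, and it is within $1/(2\sqrt T)$ of $\phi_y$.

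> **Algorithm 2: Frank–Wolfe over random polytopes**
>
> Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. Draw a fresh copy $\xi_t$ of $\xi$, and let $b_t(x)=\|\xi_t\odot x\|_\infty$.
> 2. Obtain $z_t(x)$ from $\xi_t\odot x$ by zeroing all entries of magnitude below $1/n$. Reset $z_t(x)$ to $0$ if any of the following holds:
>    - $b_t(x)>\sqrt T$;
>    - $\sum_{s\le t}\min\{b_s(x)^2,T\}>\Lambda T$;
>    - $z_t(x)$ has more than $n^{q+1}$ nonzero entries.
> 3. Compute $u_t=\frac1n\sum_i\psi_{y_i}'(\langle w_t,x_i\rangle)\,z_t(x_i)$.
> 4. Give each pair $(j,s)$ with $u_{t,j}\ne0$ and $s\in\{\pm1\}$ the weight $e^{\lambda su_{t,j}}$. Give a null symbol the weight $Z$. Sample in proportion to the weights.
> 5. Set $a_t=-s\,\xi_{t,j}e_j$, or $a_t=0$ for the null symbol. Set $w_{t+1}=(1-\eta_t)w_t+\eta_ta_t$, where $\eta_t=2/(t+1)$.
>
> Return $w_{T+1}$.

**Proof Idea.** By (3), minimizing a linear function over the vertices $\pm\xi_{t,j}e_j$ is, on average, at least as good as minimizing it over the $\ell_p$ ball. These vertices can have very large norm, but their predictions have bounded second moments.

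After the random scaling, each sample has only polynomially many significant coordinates. This removes $d$ from the cost of selection. The sensitivity $b_t(x)$ is heavy-tailed, so we bound the sum of its squares over time instead of bounding each round separately. The full proof is in Appendix C.

## 5 Matrix GLMs

Let $E$ be the space of $d\times d$ matrices with a unitarily invariant norm, that is, a norm depending only on the singular values. Rescaling the norm does not change the learning problem. We may thus assume that $\|x\|_F\le\|x\|$, with equality for some $x\neq0$. Define $N\ge1$ as the least number such that
$$\|x\|\le\max\{N\|x\|_F,\;N^2\|x\|_{\rm op}\}\qquad\text{for all }x.\tag{4}$$
If $\kappa=\max_{x\ne0}\|x\|/\|x\|_F$, then $\sqrt\kappa\le N\le\kappa$. So $N$ is bounded along a family of norms exactly when these norms are uniformly equivalent to the Frobenius norm. The proofs for this section are in Appendix D.

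### 5.1 Lower and Upper Bounds

**Theorem 6.** *There is a universal constant $c>0$ such that, if $n\le cN$ and $\delta\le c/n$, then every $(1,\delta)$-DP algorithm has excess risk at least $10^{-4}$ on $E$ for the hinge loss.*

The condition on $\delta$ does not involve the dimension.

**Theorem 7.** *Suppose an $r$-uniformly convex function takes values in $[0,\Delta_0]$ on the dual unit ball. For $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-DP algorithm with excess risk at most $\alpha$ that uses*
$$n=O\left(\frac{N\log(1/\delta)}{\epsilon\,\alpha^{2r^2+r+1}}\right)$$
*samples. The constant depends only on $r$ and $\Delta_0$.*

**Proof Idea.** In the lower bound, half of the data consists of isotropic matrices, which force the output to have bounded Frobenius norm. The other half carries a signal that is bilinear in two hidden Gaussian matrices. We show that a private output reveals only $O(n^2)$ bits about these matrices. The tail of a bilinear Gaussian form has two regimes, which produce the two terms of (4).

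The upper bound uses one mechanism for each term. Small singular values are released with additive Gaussian noise. Large singular values are released by perturbing a square root of the predictor.

### 5.2 Application: Schatten Norms

Now let the features lie in the Schatten-$q$ unit ball, so that the learner competes with the Schatten-$p$ unit ball.

**Corollary 8.** *Fix $1<p<\infty$, a constant $\epsilon\le1$ and a constant accuracy below $10^{-4}$, and let $0<\delta\le c/n$. Up to a factor $O(\log(1/\delta))$, the private sample complexity is $d^{(2-p)/4}$ for $p\le2$ and $d^{1/2-1/p}$ for $p\ge2$.*

**Corollary 9.** *Let $1<p<\infty$ with $p\ne2$. For all $n$ and $n_{\rm pub}$, there is a dimension in which every $(1,c/n)$-PA-DP algorithm has excess risk $\Omega((1+n_{\rm pub})^{-1/p})$ for the hinge loss. This holds even if the public samples are labeled.*

For $p>2$, the algorithm of [UMBGA24] reaches excess risk $\alpha$ with $\tilde O(\alpha^{-p})$ unlabeled public samples, for both $\ell_p$ and Schatten-$p$ predictors. By Corollary 9, this number is nearly optimal for matrices. By Theorem 5, it can be reduced to zero for vectors in the unconstrained setting.

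## References

- [ABGMU22] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
- [AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
- [AKR18] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. SIAM J. Comput., 2018.
- [And17] A. Andoni. High frequency moments via max-stability. ICASSP, 2017.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- [BGM21] R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS, 2021.
- [BGN21] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT, 2021.
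- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- [FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT, 2025.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- [GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS, 2020.
- [GL74] Y. Gordon, D. R. Lewis. Absolutely summing operators and local unconditional structures. Acta Math., 1974.
- [Gol21] N. Golowich. Differentially private nonparametric regression under a growth condition. COLT, 2021.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
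- [JT14] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- [LLHR24] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML, 2024.
- [LP68] J. Lindenstrauss, A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. Studia Math., 1968.
- [Mau74] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11, 1974.
- [MP76] B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math., 1976.
- [Nel73] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- [Ros73] H. Rosenthal. On subspaces of $L^p$. Ann. of Math., 1973.
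- [RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
- [Sep26] Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
- [SSTT21] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- [TTZ15] K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. NeurIPS, 2015.
- [UMBGA24] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856, 2024.

## A Additional Preliminaries

**Fact 1** [BS16]. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. On any two datasets of size $n$, its outputs have order-2 Rényi divergence at most $2\rho n^2$.

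**Fact 2** [BST14, BS16]. Consider convex $G$-Lipschitz losses on a convex body of Euclidean diameter $R$ in $\mathbb R^k$. Noisy projected gradient descent is $\rho$-zCDP with expected excess empirical risk $O(GR\sqrt k/(n\sqrt\rho))$, and it runs in polynomial time. The exponential mechanism is $\epsilon$-DP with expected excess empirical risk $O(GRk/(n\epsilon))$.

**Fact 3** (symmetrization and contraction). For every bounded set $\mathcal W$ of predictors that does not depend on the sample,
$$\mathbb E\sup_{w\in\mathcal W}\big(L(w)-\hat L(w)\big)\le2\,\mathbb E\sup_{w\in\mathcal W}\langle w,\bar x\rangle,\qquad\text{where }\bar x=\tfrac1n\textstyle\sum_i\sigma_ix_i.$$

**Fact 4.** Let $X$ be a separable infinite-dimensional Banach space.

- (a) If all its finite-dimensional subspaces embed into $\ell_1$ with uniformly bounded distortion, then $X$ embeds isomorphically into $L_1[0,1]$ [LP68].
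- (b) For every $k$, it contains a subspace 2-isomorphic to $\ell_{q_X}^k$ [MP76].
- (c) If $X$ embeds isomorphically into $L_1$ and $1<q<q_X$, then it embeds isomorphically into $L_q[0,1]$ [Ros73, Mau74].

**Fact 5** [Nel73]. Let $\theta,\theta'$ be jointly Gaussian standard vectors with cross-covariance $\lambda I$, where $0\le\lambda\le1$. Then $\mathbb E f(\theta)f(\theta')\le\|f\|_{1+\lambda}^2$.

**Fact 6** [Bha97, Sections IV.2 and X.1]. If $\|\cdot\|_\diamond$ is a unitarily invariant norm, then so is $\|A\|_\#=\|A^\top A\|_\diamond^{1/2}$, and $\|AB\|_\diamond\le\|A\|_\#\|B\|_\#$. For $P,Q\succeq0$, Ando's inequality gives $\|P^{1/2}-Q^{1/2}\|_\#\le\|P-Q\|_\diamond^{1/2}$.

**Lemma 10.** *If $Y_1,\dots,Y_k\in[0,1]$ are independent and $\sum_t\mathbb EY_t\le C$, then $\mathbb P[\sum_tY_t>2C+\log k]\le1/k$.*

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_tY_t)\le e^{2C}$. Now apply Markov's inequality. ∎

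**Lemma 11.** *Let $x_1,\dots,x_k$ lie in the unit ball. Suppose that for every $\sigma\in\{\pm1\}^k$, some $w$ with $\|w\|_*\le1$ satisfies $\langle w,x_j\rangle=\gamma\sigma_j$ for all $j$. If changing one sample moves an algorithm's output by at most $\eta$ in total variation, then its excess risk for the absolute loss is at least $\gamma(1-\eta n/k)$. This holds even if it knows the feature distribution.*

*Proof.* Draw $\sigma$ uniformly, and let each sample be $(x_j,\gamma\sigma_j)$ for a uniform $j$. The optimal risk is zero, and the feature distribution does not depend on $\sigma$.

Condition on the sampled indices, and suppose $j$ occurs $n_j$ times. Flipping $\sigma_j$ moves the output by at most $\eta n_j$ in total variation. Since $|t-\gamma|+|t+\gamma|\ge2\gamma$, the expected loss at $x_j$ is at least $\gamma(1-\eta n_j)$. Averaging over $j$ finishes the proof. ∎

## B Missing Proofs from Section 3

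### B.1 Proof of Theorem 2

Let $\beta=e^{-2\rho n^2}/4$. We first show that for any two probability measures $\mu,\nu$ on the unit sphere of $E$, there is a $w$ with
$$\mathbb E_\mu|\langle w,x\rangle|\ge\beta/2,\qquad\mathbb E_\nu|\langle w,z\rangle|\le2.\tag{5}$$

For a unit vector $x$, consider the following distribution. With probability $1/2$ the sample is $(x,1)$. Otherwise it is $(\pm z,-1)$, with $z\sim\nu$ and a uniform sign. The risk is
$$L(w)=\tfrac12(1-\langle w,x\rangle)_++\tfrac14\,\mathbb E_\nu(|\langle w,z\rangle|-1)_+.$$
A norming functional of $x$ has risk zero. By Markov's inequality, $L(\hat w)\le1/4$ with probability at least $1/2$. In that case $\hat w$ belongs to
$$F_x=\{w:\langle w,x\rangle\ge1/2,\ \mathbb E_\nu|\langle w,z\rangle|\le2\}.$$

Let $Q$ be the law of the output on one fixed dataset. For every dataset $S$, Fact 1 and Cauchy–Schwarz give $\mathbb P[\mathcal A(S)\in F_x]^2\le e^{2\rho n^2}Q(F_x)$. Hence $Q(F_x)\ge\beta$ for every $x$. By Fubini's theorem, some $w$ satisfies $\mu\{x:w\in F_x\}\ge\beta$. This proves (5).

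Now set $K=5/\beta$, and work in the space of continuous functions on the unit sphere. Let $\mathcal C$ be the convex cone of finite sums $\sum_i|\langle w_i,\cdot\rangle|$. Let $\mathcal U$ be the open convex set $\{f:1<f<K\}$. Any element of $\mathcal C\cap\mathcal U$ gives the desired embedding $x\mapsto(\langle w_i,x\rangle)_i$.

Suppose the two sets are disjoint. Then some nonzero signed measure $m=m_+-m_-$ is nonpositive on $\mathcal C$ and nonnegative on $\mathcal U$. Taking the infimum over $\mathcal U$ shows that the total masses satisfy $\|m_+\|\ge K\|m_-\|$. Nonpositivity on $\mathcal C$ gives
$$\int|\langle w,\cdot\rangle|\,dm_+\le\int|\langle w,\cdot\rangle|\,dm_-\qquad\text{for all }w.$$
In particular, neither part is zero. Normalizing $m_+$ and $m_-$ to probability measures $\mu$ and $\nu$ yields $\mathbb E_\mu|\langle w,x\rangle|\le\mathbb E_\nu|\langle w,z\rangle|/K$ for all $w$. Since $2/K<\beta/2$, this contradicts (5). ∎

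### B.2 Proof of Theorem 3

The map $z$ does not depend on the dataset, so privacy follows from that of the minimizer. Write $w_\theta=\frac1k\sum_t\theta_t\xi_t$, and note that $\tau/k=\tau^{1-q}=k^{-1/p}$. We bound four sources of error.

*Approximation.* By (1) and the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ and $w^*=\mathbb E[h(\xi)\xi]$. Let $\theta^*_t=h(\xi_t)$. Split each $\langle\xi_t,x\rangle$ into its clipped part and the remainder. By (2),
$$\mathbb E|\langle w_{\theta^*}-w^*,x\rangle|\le\sqrt{C_1\tau^{2-q}/k}+2C_1\tau^{1-q}=O(k^{-1/p}).$$
Since $w_{\theta^*}$ is independent of the sample, $\mathbb E\hat L(w_{\theta^*})\le L(w^*)+O(k^{-1/p})$.

*Truncation.* Apply Lemma 10 to the variables $\min\{|\langle\xi_t,x\rangle|/\tau,1\}^2$. It shows that $z(x)$ is reset with probability at most $1/k$. Before the reset, $\mathbb E\|z(x)\|_1^2\le K^2+C_1$. By (2) and Cauchy–Schwarz,
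$$\mathbb E\sup_{\theta\in[-1,1]^k}|\langle w_\theta,x\rangle-\langle\theta,z(x)\rangle|\le C_1\tau^{1-q}+\sqrt{(K^2+C_1)/k}=O(k^{-1/p}).$$

*Optimization.* In step 3, the losses are $\sqrt\Lambda\,k^{-1/p}$-Lipschitz and the cube has diameter $2\sqrt k$. By Fact 2, the error is
$$O\Big(\sqrt\Lambda\,k^{-1/p}\cdot\frac{k}{n\sqrt\rho}\Big)\ \text{ under zCDP},\qquad O\Big(\sqrt\Lambda\,k^{-1/p}\cdot\frac{k^{3/2}}{n\epsilon}\Big)\ \text{ under pure DP}.$$
Both are $O(\sqrt\Lambda\,k^{-1/p})$ for the stated values of $k$. The first three bounds together give $\mathbb E\hat L(\hat w)\le L(w^*)+O(\sqrt\Lambda\,k^{-1/p})$.

*Generalization.* Apply Fact 3 conditionally on the sketch. By (1), and because $L_q$ has type $q$,
$$\mathbb E[L(\hat w)-\hat L(\hat w)]\le2\,\mathbb E|\langle\xi,\bar x\rangle|\le2K\,\mathbb E\|\bar x\|=O(n^{-1/p}).\qquad∎$$

### B.3 Proofs of Theorem 1 and Corollary 4

By Theorem 3, condition 3 implies conditions 1 and 2.

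For the converse, Fact 1 lets us assume that $X$ is learnable under $\rho$-zCDP for some $\rho$. We may also assume that $X$ is infinite-dimensional. Theorem 2 and Fact 4(a) show that $X$ embeds into $L_1$.

By Fact 4(b), the hypothesis of Lemma 11 holds for every $k$ with $\gamma=\frac12k^{-(1-1/q_X)}$. Taking $\eta=1$ and $k=2n$ shows that every algorithm, private or not, has excess risk
$$\Omega\big(n^{-(1-1/q_X)}\big).\tag{6}$$
Learnability therefore forces $q_X>1$. By Fact 4(c), $X$ embeds into $L_q$ for every $1<q<q_X$. This proves Theorem 1.

Applying Theorem 3 with $q$ tending to $q_X$ matches the exponent in (6). This proves Corollary 4. ∎

## C Missing Proofs from Section 4

We prove Theorem 5. For $p\ge2$, apply Theorem 3 with $\rho=\epsilon^2/(16\log(1/\delta))$, and use Fact 1. If $n\sqrt\rho<1$, the output $0$ already satisfies the bound. It remains to analyze Algorithm 2 and to prove the lower bound.

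### C.1 Privacy of Algorithm 2

Fix $\xi_1,\dots,\xi_T$, and fix two neighboring datasets whose differing entries have features $x$ and $x'$. The first two reset rules ensure that every feature vector $v$ satisfies
$$\sum_t\|z_t(v)\|_\infty^2\le\Lambda T.\tag{7}$$

Let $J_t$ be the union of the supports of $z_t(v)$ over all features $v$ in the two datasets. The third reset rule gives $|J_t|\le2n^{q+2}$. For the analysis only, consider a modified algorithm whose candidates in round $t$ are the null symbol and all of $J_t\times\{\pm1\}$.

Each added candidate has weight 1. Conditioned on not choosing an added candidate, a modified round has the same law as the original round. So on either dataset, the two algorithms are within total variation distance $4Tn^{q+2}/Z\le\delta/8$.

The modified algorithm has the same candidates on both datasets. Given the earlier selections, which determine $w_t$, its privacy loss in round $t$ is at most
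$$\epsilon_t=\frac{2\lambda}{n}\big(\|z_t(x)\|_\infty+\|z_t(x')\|_\infty\big)$$
in absolute value. By Fact 1, the conditional mean of this loss is at most $\epsilon_t^2/2$. The numbers $\epsilon_t$ do not depend on the selections, and (7) gives
$$V:=\sum_t\epsilon_t^2\le\frac{16\lambda^2\Lambda T}{n^2}=\frac{\epsilon^2}{9\log(2/\delta)}.$$

By the Azuma–Hoeffding inequality, the total privacy loss is at most $V/2+\sqrt{2V\log(2/\delta)}\le\epsilon$ with probability at least $1-\delta/2$. Returning to the original algorithm adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the additive term. Hence Algorithm 2 is $(\epsilon,\delta)$-DP.

### C.2 Utility of Algorithm 2

*Truncation.* Fix $x$ with $\|x\|_q\le1$, and fix a round $t$. The first reset rule applies with probability at most $C_2/T$, by (3). The second applies with probability at most $1/T$, by Lemma 10. The expected number of entries of magnitude at least $1/n$ is at most $\sum_j(n|x_j|)^q\le n^q$. So the third rule applies with probability at most $1/n\le1/T$. By Cauchy–Schwarz,
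$$\mathbb E\|z_t(x)-\xi_t\odot x\|_\infty\le\frac1n+\sqrt{C_2(C_2+2)/T}=O(T^{-1/2}).\tag{8}$$

*One round.* Fix the dataset. Let $\Psi(w)=\frac1n\sum_i\psi_{y_i}(\langle w,x_i\rangle)$ and $g_t=\nabla\Psi(w_t)$. The vector $g_t$ is independent of $\xi_t$. Since $|\psi_y'|\le1$, (8) gives $\mathbb E\|u_t-\xi_t\odot g_t\|_\infty=O(T^{-1/2})$.

Assign the score $su_{t,j}$ to $(j,s)$ and the score $0$ to the null symbol. Step 4 samples from a Gibbs distribution whose base measure has atoms of mass at least 1 and total mass at most $2Z$. Its expected score is therefore at least $\|u_t\|_\infty-\log(2Z)/\lambda$. By (3),
$$\mathbb E\langle g_t,a_t\rangle\le-\mathbb E\|g_t\|_q+\zeta\le\mathbb E\langle g_t,w^*\rangle+\zeta,\qquad\text{where }\zeta=O(T^{-1/2})+\frac{\log(2Z)}\lambda.$$

*Convergence.* We have $|\langle a_t,x\rangle|\le b_t(x)$. Also, $w_t$ is a convex combination of $0$ and the earlier $a_s$, with deterministic weights. Hence $\mathbb E\langle a_t-w_t,x\rangle^2\le4C_2$.

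Let $R_t=\mathbb E\Psi(w_t)-\Psi(w^*)$. Smoothness and convexity give
$$R_{t+1}\le(1-\eta_t)R_t+\eta_t\zeta+2C_2\sqrt T\,\eta_t^2.$$
Multiplying by $t(t+1)$ and summing over $t$ yields $R_{T+1}\le\zeta+8C_2/\sqrt T$. Passing from $\psi$ back to $\phi$ adds at most $1/\sqrt T$.

*Generalization.* The output has the form $\sum_tc_ta_t$, with deterministic convex weights $c_t$ and $a_t\in\{0\}\cup\{\pm\xi_{t,j}e_j\}_j$. Apply Fact 3 conditionally on the $\xi_t$. By (3), and because $\ell_q$ has type 2,
$$\mathbb E[L(w_{T+1})-\hat L(w_{T+1})]\le2\,\mathbb E\|\xi\odot\bar x\|_\infty=O(\mathbb E\|\bar x\|_q)=O(n^{-1/2}).$$

Since $\zeta=O(\log^2(n/\delta)/\sqrt{n\epsilon})$, the upper bound follows.

### C.3 The Lower Bound

An $(\epsilon,\delta)$-DP algorithm satisfies the hypothesis of Lemma 11 with $\eta=\epsilon+\delta\le2\epsilon$. Let $k$ be a power of two in $[4n\epsilon,8n\epsilon]$.

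For $p\ge2$, take $x_j=e_j$ and $w=k^{-1/p}\sigma$. For $p<2$, let $h_1,\dots,h_k$ be the rows of a Hadamard matrix. Take $x_j=k^{-1/q}h_j$ and $w=k^{-1/p-1/2}\sum_j\sigma_jh_j$, so that $\|w\|_p\le k^{1/p-1/2}\|w\|_2=1$.

In both cases $\gamma=k^{-1/r}$, and Lemma 11 gives excess risk at least $\gamma/2$. ∎

## D Missing Proofs from Section 5

### D.1 An Information Bound

The following lemma shows that a private output reveals $O(n^2)$ bits about a Gaussian mean, in any dimension.

**Lemma 12.** *Let $\theta\sim\mathcal N(0,I)$. Given $\theta$, let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(\theta,I)$. Let $O$ be the output of a $(1,\delta)$-DP algorithm with finite range, run on $g=(g_1,\dots,g_n)$. For $\beta\in(0,1)$, set $M=(e^n/\beta)^{4(n+1)}$. Then, for any family of measurable sets $A_o$,*
$$\mathbb P[\theta\in A_O]\le2n\delta+\beta+M\max_o\mathbb P[\theta\in A_o].$$

*Proof.* Let $\pi(o)=\mathbb P[O=o]$, and discard outputs of probability zero. Define
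$$F_o(\theta)=\frac{\mathbb P[O=o\mid\theta]}{\pi(o)},\qquad G_o(g)=\frac{\mathbb P[O=o\mid g]}{\pi(o)}.$$
Both functions have mean 1.

Let $\pi_i$ be the law of $O$ given $\theta,g_1,\dots,g_i$. Privacy implies $\pi_i(B)\le e\,\pi_{i-1}(B)+\delta$ for every set $B$. For $B=\{o:\pi_i(o)>2e\,\pi_{i-1}(o)\}$, this gives $\pi_i(B)\le2\delta$. A union bound over $i$ shows that
$$\mathbb P[G_O(g)>(2e)^nF_O(\theta)]\le2n\delta.\tag{9}$$

Next, let $f_o=\sqrt{F_o}\,\mathbf 1\{F_o>M\}$. Let $\theta'$ be an independent draw from the posterior of $\theta$ given $g$. The pair $(\theta,\theta')$ is jointly Gaussian with cross-covariance $\lambda I$, where $\lambda=n/(n+1)$. By Cauchy–Schwarz and Fact 5,
$$\mathbb E\big[\sqrt{G_o(g)}\,f_o(\theta)\big]\le\Big(\mathbb E\big[\mathbb E[f_o(\theta)\mid g]^2\big]\Big)^{1/2}=\big(\mathbb Ef_o(\theta)f_o(\theta')\big)^{1/2}\le\|f_o\|_{1+\lambda}.$$
Since $\mathbb Ef_o^{1+\lambda}\le M^{-(1-\lambda)/2}$, the right side is at most $M^{-1/(4(n+1))}=\beta e^{-n}$. Consequently,
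$$\begin{aligned}\mathbb P[F_O>M,\ G_O\le(2e)^nF_O]&=\sum_o\pi(o)\,\mathbb E\big[G_o\mathbf 1\{F_o>M,\ G_o\le(2e)^nF_o\}\big]\\&\le(2e)^{n/2}\sum_o\pi(o)\,\mathbb E\big[\sqrt{G_o}\,f_o\big]\le\beta.\end{aligned}$$

Together with (9), this gives $\mathbb P[F_O>M]\le2n\delta+\beta$. Finally,
$$\mathbb P[\theta\in A_O,\ F_O\le M]\le M\sum_o\pi(o)\,\mathbb P[\theta\in A_o].\qquad∎$$

### D.2 Proof of Theorem 6

By the normalization, there is a diagonal matrix $D_0$ with $\|D_0\|=\|D_0\|_F=1$. By the minimality of $N$, there is a diagonal matrix $D$ with
$$\|D\|=1,\qquad\|D\|_F\le1/N,\qquad\|D\|_{\rm op}\le1/N^2.$$
Since $\|D_0\|_{\rm op}\ge d^{-1/2}$, we have $\|e_1e_1^\top\|\le\sqrt d$, and hence $N\le d^{3/2}$. The assumption $1\le n\le cN$ therefore lets us take $d$ larger than any given constant.

*The distribution.* Let $\Theta_1,\Theta_2$ be independent $d\times d$ standard Gaussian matrices. They form the hidden parameter $\Theta$. Each sample uses fresh standard Gaussian matrices $G_1,G_2$. It equals $(x,1)$ or $(z,-1)$ with equal probability, where
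$$x=\frac{(\Theta_1+G_1)D(\Theta_2+G_2)^\top}{25d},\qquad z=\frac{G_1D_0G_2^\top}{25d}.$$
Any feature of norm greater than 1 is replaced by $0$.

A $d\times d$ matrix with i.i.d. centered Gaussian entries of variance at most 2 has operator norm above $5\sqrt d$ with probability at most $e^{-d}$. So replacement has probability at most $2e^{-d}$, averaged over $\Theta$.

Let $\mu=\mathbb E[x\mid\Theta]$ and $\bar\mu=\Theta_1D\Theta_2^\top/(25d)$. By Cauchy–Schwarz, $\mathbb E\|\mu-\bar\mu\|=O(e^{-d/2})$. The identity $\mathbb E[\Theta_1^\top\bar\mu\,\Theta_2]=dD/25$ gives
$$\frac d{25}\le\mathbb E\big[\|\Theta_1\|_{\rm op}\|\Theta_2\|_{\rm op}\|\bar\mu\|\big]\le25d\;\mathbb E\|\bar\mu\|+O(de^{-d/2}).$$
Hence $\mathbb E\|\mu\|\ge10^{-3}$.

*Bounding the output.* For fixed $W$, the variable $\langle W,G_1D_0G_2^\top\rangle$ has second moment $\|W\|_F^2$. Every centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|_2\ge\sqrt{2/\pi}\,(\mathbb E\|Y\|_2^2)^{1/2}$. Applying this to $G_2$ and then to $G_1$ shows that the variable has absolute mean at least $\frac2\pi\|W\|_F$. After accounting for replacement, $\mathbb E|\langle W,z\rangle|\ge\|W\|_F/(50d)$.

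Since $z$ is symmetric, Jensen's inequality gives
$$L(W)\ge\tfrac12(1-\langle W,\mu\rangle)_++\tfrac14\Big(\frac{\|W\|_F}{50d}-1\Big)_+.$$
If $\|W\|_F>150d$, then $L(W)\ge1/2=L(0)$. We may therefore assume that the output satisfies $\|\hat W\|_F\le150d$. By rounding to an arbitrarily fine net, we may also assume that it has finite range.

On the dual unit ball, $L(W)=\frac12(1-\langle W,\mu\rangle)$, so the optimal risk is $\frac12(1-\|\mu\|)$. Also, $|\langle\hat W,\mu-\bar\mu\rangle|\le150d\,\|\mu-\bar\mu\|$. The excess risk, averaged over $\Theta$, is thus at least
$$\tfrac12\Big(10^{-3}-\mathbb E\min\{1,\langle\hat W,\bar\mu\rangle\}\Big)-O(de^{-d/2}).\tag{10}$$

*Bounding the correlation.* Fix $W$ with singular values $s_a$ and $\|W\|_F\le150d$. By rotation invariance, $\langle W,\Theta_1D\Theta_2^\top\rangle$ is distributed as $\sum_{a,b}s_aD_{bb}\,g_{ab}g'_{ab}$, with independent standard Gaussians. Its moment generating function at $u$ is $\prod_{a,b}(1-u^2s_a^2D_{bb}^2)^{-1/2}$. The Chernoff bound gives
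$$\mathbb P\Big[\langle W,\bar\mu\rangle>6\big(\sqrt{2t}/N+t/N^2\big)\Big]\le e^{-t}.$$

The output is a $(1,\delta)$-DP function of $n$ noisy copies $(\Theta_1+G_1,\Theta_2+G_2)$ of $\Theta$. Apply Lemma 12 with $\beta=10^{-4}$ and $t=\log(M/\beta)=O(n^2)$. We obtain
$$\mathbb E\min\{1,\langle\hat W,\bar\mu\rangle\}\le2n\delta+2\cdot10^{-4}+O(n/N+n^2/N^2).$$
For small enough $c$, (10) is at least $2\cdot10^{-4}$, which leaves room for the rounding error. ∎

### D.3 Proof of Theorem 7

It suffices to achieve excess risk $O(\alpha)$.

*Passing to positive semidefinite predictors.* Let
$$\tilde x=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}.$$
Every $2d\times2d$ matrix $P$ defines the linear predictor $x\mapsto\langle P,\tilde x\rangle$.

Let $\|P\|_\diamond$ be the norm $\|\cdot\|_*$ of the diagonal matrix formed by the $d$ largest singular values of $P$. This is a unitarily invariant norm. The four blocks of $P$ satisfy $\max_{a,b}\|P_{ab}\|_*\le\|P\|_\diamond\le\sum_{a,b}\|P_{ab}\|_*$. For $\|x\|\le1$, von Neumann's trace inequality gives
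$$|\langle P,\tilde x\rangle|\le2\|P\|_\diamond,\qquad|\langle P,|\tilde x|\rangle|\le2\|P\|_\diamond,\tag{11}$$
where $|\tilde x|=(\tilde x^2)^{1/2}$.

Let $\mathcal P=\{P\succeq0:\|P\|_\diamond\le1\}$. If $w^*=U\Sigma V^\top$ is a singular value decomposition, then $\frac12\binom UV\Sigma\binom UV^\top$ lies in $\mathcal P$ and makes the same predictions as $w^*$.

*Aggregating square roots.* Let $P_0$ minimize
$$F(P)=L(P)+\frac{\alpha}{4\Delta_0}\sum_{a,b}\Delta(P_{ab})$$
over $\mathcal P$. Then $L(P_0)\le L(w^*)+\alpha$.

Split the sample into $m$ groups of size $n_0$, and let $P_i$ minimize the empirical version of $F$ on group $i$. Fact 3 and (11) give $\mathbb E[F(P_i)-F(P_0)]=O(n_0^{-1/r})$. Uniform convexity gives $F(P_i)-F(P_0)=\Omega(\alpha\|P_i-P_0\|_\diamond^r)$. Hence some $n_0=O(\alpha^{-r(2r+1)})$ ensures $\mathbb E\|P_i-P_0\|_\diamond\le\alpha^2$.

Let $A=\frac1m\sum_{i=1}^mP_i^{1/2}$. By Fact 6, $\|A\|_\#\le1$ and $\mathbb E\|A-P_0^{1/2}\|_\#\le\alpha$. It follows that $\mathbb E\|A^2-P_0\|_\diamond\le2\alpha$. By (11), the predictor $A^2$ has excess risk $O(\alpha)$. It remains to release it privately.

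*Splitting the spectrum.* Let $\lambda_1\ge\dots\ge\lambda_{2d}$ be the eigenvalues of a matrix in $\mathcal P$. Set $D=\operatorname{diag}(\min\{1,\lambda_j\})_{j\le d}$ and $v=\sum_{j\le d}\lambda_jD_{jj}$. Then $\|D\|_F^2\le v$. Duality and (4) give
$$v\le\|D\|\le\max\{N\sqrt v,\,N^2\}.$$
Thus $v\le N^2$, and so $\sum_{j\le2d}\min\{\lambda_j,\lambda_j^2\}\le2N^2$.

Write $P_i^{1/2}=H_i+R_i$, where $H_i$ is the spectral part with eigenvalues above 1. With $\|\cdot\|_4$ denoting the Schatten-4 norm, the last bound gives
$$\|H_i\|_F\le\sqrt2N,\qquad\|R_i\|_{\rm op}\le1,\qquad\|R_i\|_4^2\le\sqrt2N.$$

Let $H$ and $R$ be the averages of the $H_i$ and the $R_i$. Let $Q=HR+RH+R^2$, so that $A^2=H^2+Q$. Every product $H_iR_j$ or $R_iR_j$ has Frobenius norm at most $\sqrt2N$. Changing one sample affects only one group, so it changes $H$ and $Q$ by $O(N/m)$ in Frobenius norm.

*The mechanism.* Let $s=\lceil\alpha^{-2}\rceil$, and let $J\in\mathbb R^{2d\times s}$ have i.i.d. $\mathcal N(0,1/s)$ entries. With independent standard Gaussian matrices $G_1,G_2,G_3$ of the appropriate sizes, output
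$$\hat P=(HJ+\alpha G_1)(HJ+\alpha G_2)^\top+Q+\alpha G_3.$$

*Privacy.* Fix two neighboring datasets, with corresponding matrices $H$ and $H'$. By Gaussian concentration,
$$\|(H-H')J\|_F\le\big(1+\sqrt{2\log(2/\delta)}\big)\|H-H'\|_F$$
with probability at least $1-\delta/2$ over $J$. Given such a $J$, the output is a function of a Gaussian mechanism applied to $(HJ,HJ,Q)$. That mechanism has noise scale $\alpha$ and sensitivity $O(N\sqrt{\log(1/\delta)}/m)$. It is $(\epsilon,\delta/2)$-DP for some $m=O(N\log(1/\delta)/(\alpha\epsilon))$. The whole algorithm is then $(\epsilon,\delta)$-DP.

*Accuracy.* Fix $x$ with $\|x\|\le1$. Then $\|\tilde x\|_F\le\sqrt2$ and $\|\tilde x\|_{\rm op}\le1$. Since $\|H\|_\#\le1$, (11) gives
$$\|H\tilde xH\|_F\le\langle H^2,|\tilde x|\rangle\le2,\qquad\|\tilde xH\|_F^2\le\langle H^2,|\tilde x|\rangle\le2.$$
The prediction error is
$$\langle\hat P-A^2,\tilde x\rangle=\langle JJ^\top-I,H\tilde xH\rangle+\alpha\langle G_1+G_2,\tilde xHJ\rangle+\alpha^2\langle G_1G_2^\top,\tilde x\rangle+\alpha\langle G_3,\tilde x\rangle.$$
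The four terms are centered. Their standard deviations are at most $2\sqrt{2/s}$, $2\alpha$, $\alpha^2\sqrt{2s}$ and $\sqrt2\,\alpha$, respectively, and each of these is $O(\alpha)$. Since the loss is 1-Lipschitz, $\hat P$ has excess risk $O(\alpha)$. The total sample size $mn_0$ is as claimed. ∎

### D.4 Proof of Corollary 8

The Schatten-$p$ norm satisfies the hypothesis of Theorem 7 with $r=\max\{2,p\}$ and with $\Delta_0$ depending only on $p$ [BCL94]. It remains to compute $N$.

For $p\ge2$, the Schatten-$q$ norm is already normalized, and $\|x\|_q\le d^{1/q-1/2}\|x\|_F$. Taking $x=I$ in (4) shows that $N=d^{1/q-1/2}=d^{1/2-1/p}$.

For $p<2$, the normalized norm is $b\|x\|_q$, where $b=d^{1/p-1/2}$. The inequality $\|x\|_q\le\|x\|_F^{2/q}\|x\|_{\rm op}^{1-2/q}$ shows that the right side of (4) is at least $N^{2/p}\|x\|_q$. Hence $N\le b^{p/2}$. Conversely, let $x$ be a projection of rank $k=\lfloor b^p\rfloor$. Then (4) gives
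$$k\le bk^{1/q}\le\max\{N\sqrt k,\,N^2\},$$
so $N\ge\sqrt k$. Therefore $N=\Theta(b^{p/2})=\Theta(d^{(2-p)/4})$. ∎

### D.5 Proof of Corollary 9

Let $c_0=10^{-4}$, $k=\lceil2(1+n_{\rm pub})/c_0\rceil$ and $\gamma=k^{-1/p}$. Since $p\ne2$, we can choose $d$ so large that $n\le cN$ for $d\times d$ matrices.

Work with $kd\times kd$ matrices, and draw $k$ independent instances of the distribution in Appendix D.2. To generate a sample, choose $i\in[k]$ uniformly and draw from instance $i$. Place its feature in the $i$-th diagonal block, and multiply its label by $\gamma$.

Let $W_i^*$ be optimal for instance $i$. The block-diagonal matrix $\gamma\bigoplus_iW_i^*$ lies in the Schatten-$p$ unit ball. The hinge loss is positively homogeneous in $(y,t)$. So the excess risk of $\hat W$ is at least $\gamma$ times the average, over $i$, of the excess risk of $\hat W_{ii}/\gamma$ on instance $i$.

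Condition on the block indices of all samples, and suppose that block $i$ receives no public sample. After conditioning further on the other blocks, $\hat W_{ii}/\gamma$ is the output of a $(1,c/n)$-DP algorithm on at most $n$ samples from instance $i$. By Appendix D.2, its expected excess risk is at least $c_0$.

At most $n_{\rm pub}$ blocks receive a public sample. On each of them the excess risk is at least $-1/2$, because the loss is nonnegative and the optimal risk is at most $1/2$. The overall excess risk is therefore at least
$$\gamma\Big(c_0-\frac{n_{\rm pub}}k\Big)\ge\frac{c_0\gamma}{2}=\Omega\big((1+n_{\rm pub})^{-1/p}\big).\qquad∎$$
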